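# Lower Bounds on Factorization Rounds for Exact Inertia Certification and Repair in Dual-Regularized Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sousa-Pinto and Orban certify the inertia of a dual-regularized linear-quadratic regulator (LQR) problem with horizon $N$ using $O(\log N)$ rounds of matrix factorizations. We determine how far this can be improved in exact arithmetic.

We first consider dimension-independent programs built from block sums, products, transposes and factorizations. For every connected block sparsity graph, we prove that no such program certifies positive-definiteness in fewer rounds than the best elimination ordering. With single-block pivots, the optimum is the treedepth of the graph. For LQR with scalar dual regularization and as many controls as states, it is exactly $1+\lceil\log_2(N+2)\rceil$. A logarithmic bound persists for time-invariant dynamics.

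We then consider repairing failed pivots by shifting, clipping or mirroring their eigenvalues. For every state dimension $n\ge2$, computing these repairs exactly by scalar arithmetic, comparisons and roots of polynomials of degree at most $n$ requires $N+1$ successive root extractions in the worst case.

**Keywords:** Optimal Control, Parallel Algorithms, Inertia, Lower Bounds

## I. Introduction

### A. Parallel Riccati Recursions

Interior-point methods for discrete-time optimal control solve one structured Newton-KKT system per iteration. On non-convex problems, they also check the inertia of this system and modify the Hessian when the check fails.

Sousa-Pinto and Orban [1] reduce the systems of a regularized interior-point method to dual-regularized LQR problems. They show that the inertia is correct exactly when all Riccati pivots are positive-definite. They also extend the associative scan of [2] to these problems, with one factorization per combination step.

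Their parallel algorithm factors the control weights, runs the scan, and then factors the state pivots and the control pivots. With a scan of minimum depth, this takes $3+\lceil\log_2(N+1)\rceil$ successive rounds of factorizations.

### B. Motivation

Factorizations dominate the parallel time bound in [1], so it is natural to ask how many rounds of them are necessary. The usual fan-in argument does not answer this, since sums and products can also carry information across the horizon. Bounds on elimination orderings do not answer it either. On generic block tridiagonal systems, transfer matrices need only two rounds (Example 1).

A second question arises when a pivot fails its test. A sequential recursion can repair that pivot and continue. We ask whether a parallel algorithm can produce the same repairs.

### C. Contributions

Our first result concerns *block programs*. These act on whole blocks and use the same instructions in every dimension. Sums, products and transposes are free, and the factored matrices need not be Schur complements.

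For every connected sparsity graph and every schedule of pivot sizes, a block program can decide positive-definiteness if and only if an elimination ordering fits that schedule (Theorem 1). For dual-regularized LQR with $m=n$ and $\Delta_i=\delta I$, this gives the exact number of rounds of $n\times n$ factorizations (Theorem 2). At most two of the rounds used in [1] can be saved. A logarithmic number remains necessary when only the state weights vary with time (Theorem 3).

Our second result allows arbitrary arithmetic on individual entries and holds in each fixed dimension $n\ge2$. Exact eigenvalue repair of the state pivots needs $N+1$ successive root extractions of degree at most $n$, which is what the sequential recursion uses (Theorem 4).

All bounds concern exact computation. The certification bounds do not cover entrywise algorithms such as [3]. The repair bound concerns the three rules defined in Section VI.

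### D. Related Work

Logarithmic upper bounds come from cyclic reduction [4], associative scans [1], [2], recent parallel Cholesky solvers [5], [6], and tree contraction [7]. Among elimination orderings, the least number of rounds is the minimum elimination tree height, or treedepth [8]. Our upper bound for certification is this classical elimination. The lower bound is the contribution.

The closest earlier lower bound is Reutenauer's theorem that the entries of the inverse of a dense generic $\nu\times\nu$ noncommutative matrix need $\nu$ nested inversions [9]; see also [10]. His description of star height through minimal linear representations, presented in [11, Ch. 4], builds on Eggan's cycle rank [12]. Lemmas 3, 4 and 6 adapt that theory to pivots with several block rows. Lemma 5 is related to the results of Klep and Volčič on singular loci of pencils [13], and we prove it directly. The new steps are the counting arguments in Lemmas 7 and 8.

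For repair, the closest lower bound we know is Kung's theorem that scalar rational recurrences of degree greater than one admit only constant speedup [14]. It counts arithmetic steps and does not cover eigenvalues. We leave arithmetic free and count root extractions. Our proof draws on two known ideas: composites of generic polynomials have wreath products as Galois groups [15], and Galois groups bound the nesting depth of radicals [16].

## II. Background

### A. Dual-Regularized LQR

Let $x_0,\dots,x_N\in\mathbb R^n$ be the states and $u_0,\dots,u_{N-1}\in\mathbb R^m$ the controls. The first-order optimality matrix is

$$K=\begin{bmatrix}P&C^T\\ C&-\Delta\end{bmatrix}.$$

Here $P$ is block diagonal, with symmetric stage blocks $\begin{bmatrix}Q_i&M_i\\M_i^T&R_i\end{bmatrix}$ and terminal block $Q_N$. The block rows of $C$ represent $-x_0$ and $A_ix_i+B_iu_i-x_{i+1}$. Finally, $\Delta=\operatorname{diag}(\Delta_0,\dots,\Delta_N)\succ0$. We do not assume convexity.

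The inertia of $K$ is *correct* if it equals $(N(n+m)+n,\,(N+1)n,\,0)$. By Sylvester's law, this is equivalent to

$$H=P+C^T\Delta^{-1}C\succ0 .$$

Unless stated otherwise, $\Delta_i=\delta I$ for a fixed $\delta>0$. Up to symmetry, the nonzero blocks of $H$ are then

$$
\begin{aligned}
H_{x_ix_i}&=Q_i+\delta^{-1}(I+A_i^TA_i), & H_{x_Nx_N}&=Q_N+\delta^{-1}I,\\
H_{u_iu_i}&=R_i+\delta^{-1}B_i^TB_i, & H_{x_iu_i}&=M_i+\delta^{-1}A_i^TB_i,\\
H_{x_{i+1}x_i}&=-\delta^{-1}A_i, & H_{x_{i+1}u_i}&=-\delta^{-1}B_i,
\end{aligned}\tag{1}
$$

for $0\le i<N$. These equations can be solved for the problem data using only sums, products and transposes.

### B. Block Programs

**Definition 1.** A *block program* is a finite list of instructions, independent of $n$, acting on real $n\times n$ blocks. It starts from its input blocks and $I$. An instruction forms a real linear combination, a product or a transpose of earlier blocks, or performs a *factorization*.

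A factorization assembles a square array of earlier blocks into a *pivot* $F$ and returns the blocks of $F^{-1}$. The program *breaks down* if $F$ is singular.

The program has *widths* $(k_1,\dots,k_h)$ if its factorizations can be assigned to rounds $1,\dots,h$ so that each pivot in round $t$ has at most $k_t$ block rows and depends only on factorizations from earlier rounds.

An LU, $LDL^T$, Cholesky or QR factorization that serves to apply $F^{-1}$ counts as one such instruction. The recursions of [1] are block programs when $m=n$.

**Definition 2.** A block program with some marked pivots *accepts* an input if it does not break down and every marked pivot is symmetric positive-definite. It is a *certificate* for a class of symmetric block matrices if, for every $n$, it accepts exactly the positive-definite members of the class.

Choosing among finitely many programs, as in block pivoting, adds no power. Suppose that each program in a finite list accepts only positive-definite matrices, and that every positive-definite member is accepted by one of them. Programs act summand by summand on blockwise direct sums. If each program rejected some positive-definite member, all would reject the direct sum of those members. Hence one of the programs is already a certificate.

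We describe the classes of interest as follows. Let $E_{ij}=e_ie_j^T\in\mathbb R^{\nu\times\nu}$.

**Definition 3.** A *pattern* is a finite tuple $T=(T_a)$ of real $\nu\times\nu$ matrices, with an involution $a\mapsto a^*$ on the indices such that $T_{a^*}=T_a^T$. It must contain each $E_{ii}$, with an index fixed by the involution, and generate $\mathbb R^{\nu\times\nu}$ as an algebra. Its class consists of the matrices

$$H(X)=I-\sum_aT_a\otimes X_a,\qquad X_a\in\mathbb R^{n\times n},\quad X_{a^*}=X_a^T .$$

The pattern of a connected graph $\mathcal G$ on $\nu$ vertices consists of the $E_{ij}$ with $i=j$ or $i$ adjacent to $j$. Its class contains all symmetric block matrices with that sparsity.

**Lemma 1.** *A certificate for a pattern breaks down whenever $H(X)$ is singular and positive semi-definite.*

*Proof.* The matrices $H(X)+\varepsilon I$, $\varepsilon>0$, belong to the class and are accepted. Suppose that there is no breakdown at $H(X)$. Each marked pivot there is a nonsingular limit of positive-definite matrices, so it is positive-definite. Thus $H(X)$ is accepted, a contradiction. ∎

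### C. Elimination on Graphs

Fix positive integers $k_1,k_2,\dots$.

**Definition 4.** The empty graph is *eliminable in $0$ rounds*. A graph is *eliminable in $t\ge1$ rounds* if deleting at most $k_t$ vertices from each component leaves a graph eliminable in $t-1$ rounds.

This property passes to subgraphs and disjoint unions. When all $k_t=1$, the least such $t$ is the *treedepth*.

**Lemma 2.** *If $\mathcal G$ is eliminable in $h$ rounds, its class has a certificate of widths $(k_1,\dots,k_h)$ that also computes $H^{-1}$ whenever $H\succ0$.*

*Proof.* We use induction on $h$ and treat the components in parallel. Put the deleted vertices of a component last, so that its matrix is $\begin{bmatrix}H'&U\\U^T&D\end{bmatrix}$. The first $h-1$ rounds certify and invert $H'$. Round $h$ uses the marked pivot $D-U^TH'^{-1}U$. The Schur complement criterion and the block inverse formula finish the proof. ∎

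General programs can do things that elimination cannot.

**Example 1.** Let $H$ be invertible and block tridiagonal, with invertible subdiagonal blocks. Invert those blocks in round 1. Set $v_\nu=I$ and

$$v_{i-1}=-H_{i,i-1}^{-1}(H_{ii}v_i+H_{i,i+1}v_{i+1}),\qquad i=\nu,\dots,2,$$

omitting the last term when $i=\nu$. In round 2, invert $F=H_{11}v_1+H_{12}v_2$. Then $(H^{-1})_{i1}=v_iF^{-1}$.

This takes two rounds for every $\nu$, although it breaks down at $H=I$. We will show that no identity of this kind can shorten a certificate.

## III. Inertia Certification

We first represent a program by a tuple of matrices that records its rounds. We then transfer this structure to the pattern itself and extract an elimination ordering from it.

### A. Realizations

Let $Z=(Z_a)$ be a tuple of linear maps on a finite-dimensional real space $W$. A projection $\pi$ onto a subspace $W'$, not necessarily orthogonal, defines the *compression* $(\pi Z_a|_{W'})$. Its *codimension* is $\dim W-\dim W'$.

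**Definition 5.** The tuple $Z$ has *level $0$* if, in some basis, all $Z_a$ are strictly upper triangular. It has *level $t\ge1$* if, in some basis, it is block upper triangular and each diagonal block has a compression of level $t-1$ and codimension at most $k_t$.

Level $t-1$ implies level $t$. A block triangular tuple has level $t$ if its diagonal blocks do. Transposing all matrices and relabeling the indices also preserve the level.

Write $L_Z(X)=I-\sum_aZ_a\otimes X_a$. Below, a constant matrix multiplying a block matrix is understood to be tensored with $I$.

**Lemma 3.** *Consider a program on inputs $H(X)$ that does not break down at $X=0$. Let $Y$ be a computed block depending only on factorizations in rounds $1,\dots,t$. There are a tuple $Z$ of level $t$ and vectors $b,c$, all independent of $n$, with the following property. Whenever $L_Z(X)$ is nonsingular, no instruction leading to $Y$ breaks down, and*

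$$Y=c^TL_Z(X)^{-1}b .$$

*Proof.* We use induction on the instructions. The block $I$ is realized by the zero tuple on $\mathbb R$. The block $X_a$ is realized on $\mathbb R^2$ by $Z_a=E_{12}$, with all other matrices zero, $c=e_1$ and $b=e_2$. Linear combinations use direct sums. Transposes use the tuple $Z^*=(Z_{a^*}^T)$.

The product of blocks with realizations $(Z^1,b_1,c_1)$ and $(Z^2,b_2,c_2)$ is realized by

$$Z_a=\begin{bmatrix}Z^1_a&b_1c_2^TZ^2_a\\0&Z^2_a\end{bmatrix},\qquad b=\begin{bmatrix}b_1c_2^Tb_2\\b_2\end{bmatrix},\qquad c=\begin{bmatrix}c_1\\0\end{bmatrix}.$$

None of these operations raises the level.

Now let $F$ be a pivot in round $t$. Taking the direct sum over its blocks gives $F=UL_Z^{-1}V$, with $Z$ of level $t-1$. The matrix $UV$ is invertible because it gives the pivot at $X=0$. After multiplying $F$ by the constant $(UV)^{-1}$, we may assume that $UV=I$. Define

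$$Z'_a=\begin{bmatrix}Z_a&Z_aV\\-UZ_a&-UZ_aV\end{bmatrix}.$$

This tuple compresses to $Z$ with codimension at most $k_t$, so it has level $t$. With $\mathcal Z=\sum_aZ_a\otimes X_a$, the Schur complement of $L_Z$ in $L_{Z'}$ is

$$I+U\mathcal ZV+U\mathcal ZL_Z^{-1}\mathcal ZV=UL_Z^{-1}V=F .$$

If $L_Z$ and $L_{Z'}$ are nonsingular, then so is $F$, and $F^{-1}$ is the lower right corner of $L_{Z'}^{-1}$. The tuple $Z\oplus Z'$ therefore realizes the blocks of $F^{-1}$. ∎

**Lemma 4.** *If $Z$ has level $t$, then every subspace $U\subseteq W$ carries a compression of level $t$. Consequently, restrictions to invariant subspaces and quotients by them have level $t$.*

*Proof.* We use induction on $t$. Let $0=W_0\subseteq\dots\subseteq W_r=W$ be the invariant subspaces of the triangular form. Choose a complement of $U\cap W_{j-1}$ in $U\cap W_j$, and extend it to a complement $V_j$ of $W_{j-1}$ in $W_j$. Then $U=\bigoplus_j(U\cap V_j)$.

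A direct sum of projections $V_j\to U\cap V_j$ gives a block triangular compression. It therefore suffices to treat each diagonal block separately. For $t=0$ these blocks vanish, and any projections work.

For $t\ge1$, we may now assume that a projection $\pi_1:W\to W'$ gives a compression of level $t-1$ and codimension at most $k_t$. The space $U'=U\cap W'$ has codimension at most $k_t$ in $U$. By induction, there is a projection $\pi_2:W'\to U'$ such that $\sigma=\pi_2\pi_1$ gives a compression of level $t-1$.

Since $U+\ker\sigma=W$, there is a projection $\pi$ onto $U$ with $\ker\pi\subseteq\ker\sigma$. Then $\sigma\pi=\sigma$. Hence $(\pi Z_a|_U)$ compresses to $(\sigma Z_a|_{U'})$, and so it has level $t$.

On an invariant subspace, every compression equals the restriction. The statement for quotients follows by transposition. ∎

Fix an index $o\in\{1,\dots,\nu\}$, and use $o$ also for the pattern index of $E_{oo}$. Let $g(X)=(H(X)^{-1})_{oo}$.

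A certificate need not compute $g$. The next lemma shows that its breakdowns nevertheless give a realization of $g$.

**Lemma 5.** *Let $Z$ have level $h$. Suppose that, for every $n$, $L_Z(X)$ is singular whenever $H(X)$ is singular and positive semi-definite. Then there are a tuple $Z'$ of level $h$ and vectors $b,c$ such that $g(X)=c^TL_{Z'}(X)^{-1}b$ near $X=0$, for every $n$.*

*Proof.* Choose $\varepsilon>0$, independent of $n$, such that $\max_a\|X_a\|_2<\varepsilon$ implies that $H(X)\succ0$ and $L_Z(X)$ is nonsingular. For such $X$ and $0\ne\xi\in\mathbb R^n$, set

$$\gamma=\xi^Tg(X)\xi>0,\qquad \Phi=(I\otimes\xi^T)L_Z(X)^{-1}(I\otimes\xi).$$

The size of $\Phi$ does not depend on $n$.

Adding $\xi\xi^T/\gamma$ to $X_o$ makes $H(X)$ singular and positive semi-definite. It therefore makes $L_Z(X)$ singular. By the matrix determinant lemma,

$$\det(\gamma I-\Phi Z_o)=0.\tag{2}$$

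Let $\mathcal K$ be the set of all pairs $(\gamma,\Phi)$ obtained in this way, over all $n$. Scaling $\xi$ shows that $\mathcal K$ is closed under positive scaling. Taking direct sums of the $X$ and stacking the $\xi$ shows that it is closed under addition.

Thus $\mathcal K$ is a convex cone, and it has nonempty interior in its linear span. The polynomial identity (2) consequently holds on that span. It fails at $(1,0)$, so some linear functional vanishes on $\mathcal K$ and equals $1$ at $(1,0)$. In other words, there are constants $\alpha_{jk}$ with $\gamma=\sum_{j,k}\alpha_{jk}\Phi_{jk}$ on $\mathcal K$.

Put $f(X)=\sum_{j,k}\alpha_{jk}(L_Z(X)^{-1})_{jk}$. Then $\xi^T(g-f)\xi=0$ for all $\xi$. Since $g$ is symmetric, $g=(f+f^T)/2$. A direct sum of copies of $Z$ and $Z^*$ realizes this function. ∎

**Lemma 6.** *Suppose that a program of widths $(k_1,\dots,k_h)$ is a certificate for a pattern $T$, or that it computes $g$ on a neighborhood of $X=0$ for every $n$. Then $T$ has level $h$.*

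*Proof.* In both cases $g=c^TL_Z^{-1}b$ near $0$, for some $Z$ of level $h$. In the second case this is Lemma 3. In the first, take the direct sum of the tuples from Lemma 3 over all instructions, and apply Lemmas 1 and 5.

For a word $w$ in the indices, let $Z_w$, $T_w$ and $X_w$ denote the corresponding products. Comparing terms of degree $r$ gives

$$\sum_{|w|=r}\left(c^TZ_wb-e_o^TT_we_o\right)X_w=0$$

for all admissible $X$.

Each coefficient in this sum vanishes. To see this, take an orthonormal basis indexed by the words of length at most $r$. Let $\Lambda_a$ prepend $a$ to a word, sending words of length $r$ to zero, and set $X_a=\Lambda_a+\Lambda_{a^*}^T$. Then $X_w$ sends the empty word to $w$ plus a combination of shorter words.

Hence $c^TZ_wb=e_o^TT_we_o$ for all $w$. Because $T$ generates the full matrix algebra, the rows $e_o^TT_w$ span all row vectors and the columns $T_we_o$ span all column vectors. Therefore $Z_wb\mapsto T_we_o$ defines a linear map from the invariant subspace $\operatorname{span}_w\{Z_wb\}$ onto $\mathbb R^\nu$. This map intertwines $Z$ and $T$. Thus $T$ is a quotient of a restriction of $Z$, and Lemma 4 applies. ∎

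### B. Recovering an Elimination Ordering

For an idempotent $\Gamma\in\mathbb R^{\nu\times\nu}$, let $T^\Gamma$ be the compression of $T$ by $\Gamma$. If $T^\Gamma$ has level $0$, then $\Gamma=0$. Indeed, $\sum_iE_{ii}$ compresses to the identity, which must then be nilpotent.

If $T^\Gamma$ has level $t\ge1$, Definition 5 gives idempotents $\Gamma_1,\dots,\Gamma_r$ such that

$$\Gamma=\sum_c\Gamma_c,\qquad \Gamma_c\Gamma_d=0\ \ (c\ne d),\qquad \Gamma_dT_a\Gamma_c=0\ \ (d>c).\tag{3}$$

It also gives idempotents $\Gamma'_c$ such that

$$\Gamma'_c=\Gamma_c\Gamma'_c\Gamma_c,\qquad \operatorname{rank}\Gamma_c-\operatorname{rank}\Gamma'_c\le k_t,\qquad T^{\Gamma'_c}\text{ has level }t-1.\tag{4}$$

These projections may be dense, so they need not correspond to sets of vertices. We associate vertices to them through

$$J(\Gamma)=\{i:\Gamma e_i\ne0\text{ and }e_i^T\Gamma\ne0\}.$$

Since $\Gamma=\sum_{i\in J(\Gamma)}\Gamma e_ie_i^T\Gamma$, we have

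$$|J(\Gamma)|\ge\operatorname{rank}\Gamma.\tag{5}$$

**Lemma 7.** *Let $T$ be the pattern of $\mathcal G$. If $T^\Gamma$ has level $t$, then $J(\Gamma)$ contains a set of at least $\operatorname{rank}\Gamma$ vertices whose induced subgraph is eliminable in $t$ rounds.*

*Proof.* For $t=0$, take the empty set. For $t\ge1$, use (3) and (4). They imply $J(\Gamma'_c)\subseteq J(\Gamma_c)\subseteq J(\Gamma)$.

By induction, $J(\Gamma'_c)$ contains a set of at least $\operatorname{rank}\Gamma'_c$ vertices that is eliminable in $t-1$ rounds. By (4) and (5), adding at most $k_t$ vertices of $J(\Gamma_c)$ enlarges it to a set $Y_c$ with $|Y_c|\ge\operatorname{rank}\Gamma_c$. This set is eliminable in $t$ rounds.

If $i\in Y_d$ and $j\in Y_c$ with $d>c$, then

$$\Gamma_dE_{ij}\Gamma_c=(\Gamma_de_i)(e_j^T\Gamma_c)\ne0 .$$

By (3), $E_{ij}$ does not belong to the pattern. Hence $i$ and $j$ are distinct and nonadjacent.

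The sets $Y_c$ are therefore disjoint, with no edges between them. Their union is eliminable in $t$ rounds and has at least $\sum_c\operatorname{rank}\Gamma_c=\operatorname{rank}\Gamma$ vertices. ∎

We can now characterize the possible schedules of factorizations.

**Theorem 1.** *Let $\mathcal G$ be a connected graph, $o$ a vertex, and $k_1,\dots,k_h$ positive integers. For symmetric block matrices with sparsity $\mathcal G$, the following are equivalent.*

1. *$\mathcal G$ is eliminable in $h$ rounds.*
2. *There is a certificate of widths $(k_1,\dots,k_h)$.*
3. *There is a block program of these widths that, for every $n$, computes $(H^{-1})_{oo}$ without breakdown on a neighborhood of $H=I$.*

*In particular, with single-block pivots, the least number of rounds for either task is the treedepth of $\mathcal G$.*

*Proof.* By Lemma 2, statement 1 implies the other two. Conversely, either of those statements implies that $T$ has level $h$, by Lemma 6. Lemma 7 with $\Gamma=I$ then shows that the whole graph is eliminable in $h$ rounds. ∎

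## IV. Application to Optimal Control

**Theorem 2.** *Let $N\ge1$, $m=n$ and $\Delta_i=\delta I$ with $\delta>0$ fixed. Among block programs with $n\times n$ pivots, the least number of rounds is*

$$1+\lceil\log_2(N+2)\rceil$$

*for each of the following tasks:*

1. *accepting exactly the problems with correct inertia;*
2. *computing, on all problems with positive-definite stage and terminal Hessians, the derivative of the optimal $x_0$ with respect to the linear cost coefficient of $x_0$.*

*With general widths, either task requires $\prod_t(k_t+1)\ge2N+2$.*

*Proof.* Let $\mathcal G_N$ be the union of the triangles $\{x_i,u_i,x_{i+1}\}$. By (1), the problem data and the matrices $H$ with sparsity $\mathcal G_N$ determine each other without factorizations. Task 1 is therefore certification for $\mathcal G_N$.

The derivative in task 2 is $-(H^{-1})_{x_0x_0}$. Matrices near $(1+\delta^{-1})I$ correspond to data near $Q_i=R_i=I$ and $A_i=B_i=M_i=0$, which are strictly convex. After rescaling $H$, a program for task 2 thus satisfies statement 3 of Theorem 1. Conversely, Lemma 2 performs both tasks.

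It remains to analyze $\mathcal G_N$. It contains the path $x_0,u_0,x_1,\dots,x_N$ on $2N+1$ vertices. By induction, a path eliminable in $h$ rounds has at most $\prod_{t\le h}(k_t+1)-1$ vertices. This proves the last claim.

Now let all $k_t=1$. Repeatedly deleting the middle state of each component removes all states in $\lceil\log_2(N+2)\rceil$ steps. Only isolated controls remain, and they take one more round.

For the lower bound, let $\mathcal F_j$ be the path on $2^{j+1}-1$ vertices with an extra edge joining its first and third vertices. The triangle $\mathcal F_1$ has treedepth $3$. A connected graph containing two disjoint subgraphs of treedepth at least $t$ has treedepth at least $t+1$, since deleting one vertex leaves one of them intact.

For $j\ge2$, $\mathcal F_j$ contains $\mathcal F_{j-1}$ and a disjoint path on $2^j$ vertices. That path has treedepth at least $j+1$. By induction, $\mathcal F_j$ has treedepth at least $j+2$. Finally, $\mathcal G_N$ contains $\mathcal F_j$ for $j=\lceil\log_2(N+2)\rceil-1$, because $N\ge2^j-1$. ∎

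Task 2 covers solvers that process the right-hand side through linear combinations and multiplication by computed blocks, as the Riccati recursions do. Running such a solver with $I$ in place of the linear cost coefficient gives the derivative.

The upper bound also holds for general $\Delta_i\succ0$ when the penalty matrices $\Delta_i^{-1}$ are supplied as inputs.

**Example 2.** Suppose that there are no controls. For $\Delta=0$, the matrix $C$ is square and invertible, so the inertia is always correct and no test is needed. For every $\delta>0$, the graph is a path on $N+1$ vertices. Certification with single-block pivots then takes exactly $\lceil\log_2(N+2)\rceil$ rounds. Here the entire cost comes from dual regularization.

## V. Time-Invariant Dynamics

In linear model predictive control, the dynamics are often constant while the barrier terms make the weights vary. Theorem 1 does not cover this case, because the off-diagonal blocks are tied together.

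Let $\Lambda=\sum_{i<\nu}E_{i+1,i}$, let $T=(E_{11},\dots,E_{\nu\nu},\Lambda,\Lambda^T)$, and put $\Xi=\Lambda+\Lambda^T$. A *window of order $t$* is a set of

$$\ell_t=3\prod_{s\le t}(2k_s+1)-1$$

consecutive indices. Windows are *separated* if they are pairwise disjoint and nonadjacent. A window of order $t\ge1$ contains $2k_t+1$ separated windows of order $t-1$.

**Lemma 8.** *If $T^\Gamma$ has level $t$ and $Y$ is a union of $q$ separated windows of order $t$, then the principal submatrix of $\Theta=\Xi-\Gamma\Xi\Gamma$ on $Y$ has rank at least $q$.*

*Proof.* For $t=0$, we have $\Gamma=0$ and the rank is $2q$.

Let $t\ge1$, and use (3) and (4). Give index $i$ the color $c(i)=\max\{c:\Gamma_ce_i\ne0\}$, or color $1$ if this set is empty. Applying (3) to $E_{ii}$ shows that $e_i^T\Gamma_d=0$ for $d<c(i)$. Thus a term $e_i^T\Gamma_d\Xi\Gamma_{d'}e_j$ can be nonzero only if $c(i)\le d\le d'\le c(j)$. It follows that

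$$\Theta_{ij}=\begin{cases}\Xi_{ij},&c(i)>c(j),\\(\Xi-\Gamma_c\Xi\Gamma_c)_{ij},&c(i)=c(j)=c.\end{cases}\tag{6}$$

Let $Y_c$ be the union of the $q_c$ windows whose indices all have color $c$. By (4), the matrix $\Gamma_c\Xi\Gamma_c-\Gamma'_c\Xi\Gamma'_c$ has rank at most $2k_t$. Apply the induction hypothesis to $\Gamma'_c$ and the smaller windows inside $Y_c$. If $q_c\ge1$, it shows that the submatrix of $\Theta$ on $Y_c$ has rank at least

$$(2k_t+1)q_c-2k_t\ge q_c .$$

Every other window contains adjacent indices $i,j$ with $c(i)>c(j)$. From such a window, retain only row $i$ and column $j$. They form the $1\times1$ block $\Theta_{ij}=1$.

Order all these blocks by the color of their columns, putting $Y_c$ first among those of color $c$. A row of a later block then has strictly greater color than a column of an earlier block. That row and column also lie in separated windows, so their entry is zero by (6).

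The selected submatrix is therefore block triangular. Its rank is at least the sum of the ranks of its diagonal blocks, which is at least $q$. ∎

**Theorem 3.** *Restrict the problems of Theorem 2 to $B_i=M_i=0$, $R_i=I$ and $A_i=A$, with inputs $A,Q_0,\dots,Q_N$. Either task still requires*

$$\prod_t(2k_t+1)\ge\frac{N+3}{3}.$$

*In particular, block programs with $n\times n$ pivots need at least $\log_3(N+3)-1$ rounds.*

*Proof.* By (1), the state part of $H$ ranges over the class of $T$ with $\nu=N+1$. The reduction in Theorem 2 and Lemma 6 show that $T$ has level $h$. For $\Gamma=I$ we have $\Theta=0$, so Lemma 8 rules out any window of order $h$. Hence $N+1\le\ell_h-1$. ∎

## VI. Inertia Repair

We now fix $n\ge2$ and allow algorithms to work on individual entries.

It suffices to consider $B_i=M_i=0$ and $R_i=I$, so that only state pivots can fail. Put $D_i=H_{x_ix_i}$ and $\bar A_i=A_i/\delta$. A backward pass that repairs each state pivot before continuing computes

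$$S_N=D_N,\qquad S_i=D_i-\bar A_i^T\widetilde S_{i+1}^{-1}\bar A_i.\tag{7}$$

Here $\widetilde S_i$ is the repaired version of $S_i$. The *correction* $\widetilde S_i-S_i$ is added to $Q_i$.

Fix $\tau>0$. We consider three standard eigenvalue modifications; see [17, Sec. 3.4].

- *Shifting* adds $\max(0,\tau-\lambda_{\min}(S))I$ to $S$.
- *Clipping* replaces each eigenvalue $\lambda$ by $\max(\lambda,\tau)$.
- *Mirroring* replaces each eigenvalue $\lambda$ by $\max(|\lambda|,\tau)$.

For the chosen rule, let $\mathcal O$ be the set of data $(Q_i,A_i)$ for which every $S_i$ has one eigenvalue below $-\tau$ and all others above $\tau$. This set is open. It is nonempty, as one sees by taking $A_i=0$.

On $\mathcal O$, let $\lambda$ be the negative eigenvalue of a pivot $S$, and let $\chi$ be the characteristic polynomial of $S$. The spectral projector of $\lambda$ is $\Pi=\operatorname{adj}(\lambda I-S)/\chi'(\lambda)$. The three corrections are $(\tau-\lambda)I$, $(\tau-\lambda)\Pi$ and $-2\lambda\Pi$. In each case $\lambda$ can be recovered from the trace of the correction. We therefore have the equality of fields

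$$\mathbb Q(\tau)(S,\widetilde S)=\mathbb Q(\tau)(S,\lambda),\tag{8}$$

where adjoining a matrix means adjoining its entries.

**Definition 6.** A *root algorithm* uses exact real arithmetic, comparisons, countably many fixed real constants, and *root steps*. A root step of degree $d$ returns the real and imaginary parts of all roots of a degree-$d$ polynomial with previously computed coefficients. A *chain* is a sequence of root steps in which the coefficients of each step depend on an output of the preceding one.

The eigenvalues and spectral projectors of a symmetric $d\times d$ matrix cost one root step of degree $d$. There is no limit on the number of arithmetic operations or processors.

We use one classical fact. Over an algebraically closed field $\mathbb K$ of characteristic zero, a finite extension of $\mathbb K(z_1,\dots,z_s)$ is trivial if it is unramified along every irreducible hypersurface of affine space. This follows from purity of the branch locus and the simple connectivity of affine space [18].

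**Lemma 9.** *Let $\mathbb K$ be algebraically closed of characteristic zero, and let $Y_0,\dots,Y_{c-1}$ be distinct symmetric $n\times n$ matrices over $\mathbb K$. Let $D$ be symmetric and $A$ square, with their free entries algebraically independent over $\mathbb K$. Set $S^{(r)}=D-A^TY_rA$.*

*Then the characteristic polynomial of $S^{(0)}$ has Galois group $\mathfrak S_n$ over the field generated by $\mathbb K(A,D)$ and all eigenvalues of $S^{(1)},\dots,S^{(c-1)}$.*

*Proof.* Enlarging the base field can only shrink the group. We may therefore adjoin the algebraic closure $\mathbb K'$ of $\mathbb K(A)$. The free entries of $X=S^{(0)}$ are independent over $\mathbb K'$, and

$$S^{(r)}=X+V_r,\qquad V_r=A^T(Y_0-Y_r)A .$$

Let $\mathbb F_r$ be the splitting field of the characteristic polynomial of $S^{(r)}$ over $\mathbb K'(X)$.

A symmetric matrix over $\mathbb K'$ with distinct eigenvalues is diagonalized by an element of $SO_n(\mathbb K')$, in any prescribed eigenvalue order. The variety of such matrices with ordered eigenvalues is thus the image of an irreducible variety. It is consequently an irreducible cover of degree $n!$, so $\mathbb F_0$ has Galois group $\mathfrak S_n$.

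The field $\mathbb F_r$ can ramify only along factors of the discriminant $\operatorname{disc}(X+V_r)$. We claim that, for $r\ne0$, this polynomial has no factor in common with $\operatorname{disc}(X)$.

The irreducible factors of $\operatorname{disc}(X)$ are homogeneous and can be taken over $\mathbb K$. A common factor would give $b(X)=\alpha b'(X+V_r)$ for two of them and a scalar $\alpha$. Comparing terms of top degree gives $b=\alpha b'$, and hence $b(X+V_r)=b(X)$. Comparing terms of the next degree gives

$$\operatorname{tr}(\nabla b(X)V_r)=0,$$

where $\nabla b$ is the symmetric gradient. Choose a point over $\mathbb K$ at which this gradient is a nonzero matrix $M$. Then $\operatorname{tr}(MA^T(Y_0-Y_r)A)=0$. This is a quadratic form in the entries of $A$, with nonzero symmetric matrix $M\otimes(Y_0-Y_r)$. Its vanishing contradicts algebraic independence and proves the claim.

Along each irreducible hypersurface, either $\mathbb F_0$ or the compositum $\mathbb F_1\cdots\mathbb F_{c-1}$ is therefore unramified. Their intersection is unramified along all of them, so it equals $\mathbb K'(X)$. Hence $\mathbb F_0$ retains its full Galois group over the compositum. ∎

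**Theorem 4.** *Let $n\ge2$, and let $p\le n$ be prime. Suppose that a root algorithm computes all corrections in (7) exactly on $\mathcal O$, for one of the three rules. On almost every instance in $\mathcal O$, its run contains a chain whose degrees $d_1,\dots,d_h$ satisfy*

$$\sum_{t=1}^h\lfloor\log_pd_t\rfloor\ge N+1 .$$

*In particular, if all root steps have degree at most $n$, some chain has at least $N+1$ steps. The sequential recursion attains this bound.*

*Proof.* Let $\mathbb E_{N+1}\subset\mathbb C$ be the algebraic closure of the field generated by $\delta$, $\tau$ and the constants of the algorithm. This field is countable. For almost every instance, the free entries of all $D_i$ and $\bar A_i$ are algebraically independent over it. Fix such an instance.

Let $\mathbb E_i$ be obtained from $\mathbb E_{i+1}$ by adjoining the data of stage $i$. Let $\Omega_i$ be its algebraic closure in $\mathbb C$.

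We first show, by decreasing induction on $i$, that some automorphism of $\Omega_i$ over $\mathbb E_i$ moves $\widetilde S_i$ in an orbit of length $p^{N-i+1}$.

For $i=N$, Lemma 9 with $c=1$ and $Y_0=0$ provides a $p$-cycle of the eigenvalues passing through the negative one. By (8), the orbit of $\widetilde S_N$ has length $p$.

Now suppose that $\sigma$ gives $\widetilde S_{i+1}$ an orbit of length $c$. Extend $\sigma$ to $\Omega_i$, fixing $D_i$ and $\bar A_i$. Apply Lemma 9 with

$$\mathbb K=\Omega_{i+1},\qquad D=D_i,\qquad A=\bar A_i,\qquad Y_r=\sigma^r(\widetilde S_{i+1}^{-1}).$$

Then $S^{(0)}=S_i$, and $\sigma$ permutes the $S^{(r)}$ cyclically. Let $\mathbb F$ be the field over which the lemma gives Galois group $\mathfrak S_n$, and let $\lambda$ be the negative eigenvalue of $S_i$.

The automorphism $\sigma^c$ permutes the eigenvalues of $S_i$. By the lemma, there is an automorphism $\iota$ fixing $\mathbb F$ such that $\iota\sigma^c$ acts on them as a $p$-cycle through $\lambda$. Put $\sigma'=\iota\sigma$. Since $\iota$ fixes the eigenvalues of $S^{(1)},\dots,S^{(c-1)}$, the maps $\sigma'^c$ and $\iota\sigma^c$ agree on the eigenvalues of $S_i$. Thus the pair $(S_i,\lambda)$ has an orbit of length $cp$ under $\sigma'$.

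The matrix $\widetilde S_i$ has the same orbit length. By (8), it is fixed by $\sigma'^{cp}$. Conversely, suppose that $\sigma'^j$ fixes it.

- If $c\nmid j$, then $\sigma'^j(\widetilde S_i)$ has entries in $\mathbb F$. Equation (8) gives $\lambda\in\mathbb F$, contradicting Lemma 9.
- If $c\mid j$, then $\sigma'^j$ also fixes $S_i$. By (8), it fixes $\lambda$, so $cp\mid j$.

This completes the induction.

We next bound the orbits that the algorithm can produce. Give a root step of degree $d$ the weight $\lfloor\log_pd\rfloor$. For a computed number $z$, let $w(z)$ be the greatest weight of a chain leading to $z$. Consider the normal closure over $\mathbb E_0$ of $z$ and all numbers used to compute it. We claim that the exponent of its Galois group has $p$-adic valuation at most $w(z)$.

Inputs and constants have trivial groups. An arithmetic operation stays in the compositum of the fields of its arguments. The group of that compositum embeds in the product of their groups, so the claim is preserved.

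A root step of degree $d$ extends such a compositum by the roots of finitely many conjugate polynomials of degree $d$. Real and imaginary parts require no further extension, since the polynomial is real and $\sqrt{-1}\in\mathbb E_0$. The relative Galois group embeds in a product of copies of $\mathfrak S_d$. Its exponent divides $\operatorname{lcm}(1,\dots,d)$, whose $p$-adic valuation is $\lfloor\log_pd\rfloor$. The exponent of a group divides the product of the exponents of a normal subgroup and its quotient. This proves the claim.

By (7), $\widetilde S_0$ is obtained from the inputs and the computed corrections by arithmetic alone. It has an orbit of length $p^{N+1}$, so some chain has weight at least $N+1$.

Finally, let $p$ be the largest prime not exceeding $n$. Bertrand's postulate gives $p^2\ge2p>n$, so a root step of degree at most $n$ has weight at most one. The recursion (7) uses one such step for each of its $N+1$ pivots. ∎

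For $n\ge3$, we can take $p$ odd, and square roots then have weight zero. The bound therefore holds even when Cholesky and QR factorizations of any size are free.

## VII. Conclusion

We determined how many successive factorizations are needed for two inertia tasks in dual-regularized optimal control:

- among block programs, the best elimination ordering is optimal for exact certification on every connected sparsity graph;
- for LQR with $m=n$, scalar dual regularization and $n\times n$ pivots, the optimum is $1+\lceil\log_2(N+2)\rceil$ rounds;
- time-varying state weights alone force block programs to use a logarithmic number of rounds;
- for $n\ge2$, exact repair by shifting, clipping or mirroring needs $N+1$ successive root extractions of degree at most $n$, however much arithmetic is allowed.

These bounds leave room for tests that assume a margin of definiteness, for approximate repairs, and for other corrections such as the uniform Hessian shift used in [1].
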